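# On the Limit of Linear Speedup in Asynchronous Optimization of Sparse Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous variance reduced methods rely on sparsity for their parallel speedup. We determine how far sparsity can carry *any* algorithm. Consider sums of $n$ smooth convex functions in which each function involves at most three coordinates, each coordinate appears in at most three functions, and the condition number is polynomial in $n$. About $n$ sequential queries minimize such a sum to high accuracy. We prove that this cost survives a delay $\tau$ if and only if $\tau\le n^{1/2+o(1)}$. The main step is a lower bound for all randomized algorithms: for every $\eta>0$, finishing in $n^{1/2-\eta}$ rounds of queries takes $n^{1+\Omega(\eta^2)}$ queries in total. Conversely, $n^{1+O(\eta)}$ queries suffice. Thus the $\sqrt n$ round count of interior point methods is optimal at nearly linear work, and any polynomial amount of extra work beats it.

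## 1 Introduction

Variance reduced (VR) methods such as SVRG [2] and SAGA [3] converge linearly on smooth, strongly convex problems of the form

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1.1}$$

Building on Hogwild! [4], Reddi, Hefny, Sra, Póczos and Smola [1] showed that a whole family of these methods can run asynchronously. Suppose gradients are delayed by at most $\tau$ steps, and each coordinate appears in at most a fraction $\Delta$ of the components. Then the speedup is nearly linear for $\tau<\Delta^{-1/2}$. On the sparsest problems, this allows delays up to about $\sqrt n$.

Such a guarantee compares one method with its own sequential version. On sparse, ill-conditioned problems, that version can be far from optimal. Dong et al. [7] showed that $O(nk\log(nk/\epsilon))$ sequential queries suffice when each $f_i$ involves $k$ coordinates, whatever the condition number. This leaves a basic question: *how much delay can the best algorithm tolerate before it must do more work than the best sequential one?*

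We answer this question for components of bounded support. The threshold is $n^{1/2+o(1)}$.

**Contributions.** We prove two results.

(i) Every randomized algorithm with nearly linear work needs $n^{1/2-o(1)}$ rounds (Theorem 2). This holds for unconstrained, smooth, strongly convex problems with $k=3$ and $\Delta\le 3/n$. The algorithm may use unlimited memory and computation, and may call proximal oracles.

(ii) For fixed $k$ and any $B\le\sqrt n$, there is an algorithm with $\tilde O(\sqrt n/B)$ rounds and $\tilde O(nB^{O(1)})$ work (Theorem 1). The case $B=1$ matches (i). Larger $B$ shows that the restriction on work in (i) is necessary.

Both results count oracle queries and do not measure running time.

**Related work.** The analysis in [1] was extended to inconsistent reads and sparse updates in [5, 6]. Our algorithm belongs to the line of robust interior point methods [8, 9], from which it takes the idea of lazy updates. Dong et al. [7] note that these methods use $\tilde O(n)$ queries for fixed $k$. The case $B=1$ of Theorem 1 is therefore essentially known, and our addition is the tradeoff for $B>1$.

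Lower bounds for parallel convex optimization [10–13], for finite sums [14] and for delayed oracles [15] hide random directions inside functions of many variables. They give no polynomial bound when $k$ is constant. Chain quadratics, as used in [16], are sparse, but they are hard only for restricted methods, since a general algorithm learns all their components in one round. We know of no published polynomial lower bound on rounds for general algorithms and constant $k$.

Our hard instance encodes pointer chasing [17]. It also uses the Forrelation problem of Aaronson and Ambainis [18], through the classical query lower bound of Bansal and Sinha [19] (see also [20]).

## 2 A General Framework for Sparse Finite Sums

Each $f_i$ is convex and depends only on the coordinates in a known set $e_i\subseteq[d]$ with $|e_i|\le k$. A *query* $(i,x)$ returns $f_i(x)$ and a subgradient of $f_i$ at $x$. In each *round*, an algorithm submits a batch of queries, chosen using its random coins and the answers from earlier rounds. Its *work* is the total number of queries. This model contains every schedule in the framework of [1].

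Our algorithm keeps one table entry per component, as SAGA does. The entry is a local model of the component. It is refreshed when the iterate has moved far enough in the norm of that model.

Scale the problem so that $|f_i|\le1$ on $[-2,2]^d$, and minimize over $[-1,1]^d$. Define

$$\mathcal K_i=\{(z,y): z\in[-2,2]^{e_i},\ f_i(z)\le y\le 3\}.$$

One query decides membership in $\mathcal K_i$. Let $m_i(\theta)$ and $\Sigma_i(\theta)$ be the mean and covariance of the density proportional to $e^{\langle\theta,w\rangle}$ on $\mathcal K_i$.

The algorithm maintains a primal point $v_i$, a dual point $\theta_i$, and a table entry $(\hat m_i,\hat\Sigma_i)$ that estimates these moments at a recent value of $\theta_i$. Let $(z_i^0,y_i^0)$ be the initial value of $\hat m_i$. The components are coupled by the explicit polyhedral convex function

$$h(v)=\min\Big\{\sum_i y_i+4n\sigma:\ v_i=(x_{e_i}+\sigma z_i^0,\,y_i),\ x\in[-1,1]^d,\ \sigma\in[0,1],\ y_i\in[-1,3]\Big\}.$$

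Steps are grouped into phases, and queries are made only between phases. They build a *stock* of tested random points for each component, from which later refreshes are computed. The appendix specifies the stocks and the parameters.

> **Algorithm 1: Path following with a lazily refreshed table**
>
> **Data:** tolerance $\alpha$, weights $\omega_1<\dots<\omega_J$, phase length $B$.
>
> Set $\theta_i=0$, fill the table, and set $v_i=\hat m_i$ and $c_i=0$ for all $i$.
>
> **For** $j=1,\dots,J$:
>
> 1. If a phase begins, draw a new stock for each component whose entry is newer than its stock.
> 2. Let $v^+$ minimize $\omega_jh(w)+\langle\theta,w\rangle+\frac12\sum_i\|w_i-v_i-c_i\|^2_{\hat\Sigma_i^{-1}}$ over $w$.
> 3. Set $\theta_i^+=\theta_i+\hat\Sigma_i^{-1}(v_i^+-v_i-c_i)$ and $\ell_i=\|\theta_i^+-\theta_i\|_{\hat\Sigma_i}$. Replace $(v,\theta)$ by $(v^+,\theta^+)$.
> 4. Refresh entry $i$ if its step lengths $\ell_i$ since the last refresh sum to at least $\alpha$. If this took $p$ steps, set $c_i=(\hat m_i-v_i)/p$. Reset $c_i$ to $0$ after $p$ further steps without a refresh.
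>
> **Return** an $x$ attaining the minimum in $h(v)$.

### 2.1 Convergence Analysis

**Theorem 1.** *For each $k$ there is a constant $C_k$ with the following property. Let $\epsilon\in(0,1/2)$, let $\Lambda=2+\ln(n/\epsilon)$, and let $1\le B\le\sqrt n$ be an integer. With probability at least $9/10$, Algorithm 1 returns $x$ with $f(x)\le\min_{[-1,1]^d}f+\epsilon$, using at most*

$$n(B\Lambda)^{C_k}\ \text{queries}\qquad\text{in at most}\qquad \frac{\sqrt n}{B}\,\Lambda^{C_k}\ \text{rounds}.$$

No smoothness or strong convexity is needed. With $B=1$, the work is nearly linear and there are $\tilde O(\sqrt n)$ rounds. Taking $B$ slightly above $n^\eta$ gives $n^{1/2-\eta}$ rounds with work $n^{1+O(\eta)}$.

## 3 The Limit of Asynchronous Speedup

An algorithm has *delay* $\tau\ge1$ if its $t$-th query depends only on its coins and the answers to queries $1,\dots,t-\tau$. This is the worst execution under a bounded-delay assumption like that of [1], with waiting counted as dummy queries.

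An algorithm with delay $\tau$ and $T$ queries runs in $\lceil T/\tau\rceil$ rounds. Conversely, an algorithm with work $N$ and $K$ rounds can run with delay $\tau$ in $N+K\tau$ queries.

Fix a sufficiently large absolute constant $C$. Let $\mathcal F_n$ be the class of problems (1.1) with the following properties.

- Each $f_i$ is convex and has a $2$-Lipschitz gradient, with $|f_i(0)|\le1$ and $\|\nabla f_i(0)\|\le1$.
- Each $f_i$ involves at most three coordinates, and each coordinate appears in at most three components.
- The function $f$ is $n^{-C}$-strongly convex.

To *solve* such a problem is to return $x$ with $f(x)-f(x^*)\le n^{-C}$.

Our hard instance has four parts.

1. **Network.** Hidden switches determine a path through a layered network of width $W$. A solution must send one unit of flow through the network, and it will reveal where the path ends.
2. **Locks.** Flow on an arc must pass a linear test that computes the Forrelation of a hidden key. To pass with a wrong key, the flow must cheat on a nearly constant fraction of the key's bits. Yet right and wrong keys look alike until a large number of bits have been read.
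3. **Cones.** Key bits are enforced by three-dimensional cones, each shared by $q$ locks. A bit adds $O(1)$ cones on average, but reading it takes almost $q$ queries. Nearly linear work therefore reveals few switches.
4. **Mixing.** A lock can cheat on a bit only if other locks in the same cone carry flow. The locks are regrouped at random for each bit, so cheating flow must spread over nearly the whole network.

As a result, only about $1/W$ of the flow can leave the hidden path in each layer. The path can then have length about $W$, while $n$ is about $W^2$.

### 3.1 Complexity Analysis

**Theorem 2.** *Fix $\eta\in(0,1/2)$. For all sufficiently large $n$, the following holds. For every randomized algorithm with at most $n^{1+\eta^2/5000}$ queries and at most $n^{1/2-\eta}$ rounds, there is a problem in $\mathcal F_n$ that it solves with probability less than $1/10$. This remains true if queries may also ask for proximal points of the $f_i$.*

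Let $T(n,\tau)$ be the least number of queries with which an algorithm with delay $\tau$ solves every problem in $\mathcal F_n$ with probability $2/3$.

**Corollary 1.** *For every $\tau$,*

$$n-1\le T(n,\tau)\le(n+\tau\sqrt n)(\log n)^{O(1)}.$$

*For fixed $\gamma\in(0,1/2]$ and all sufficiently large $n$,*

$$\tau\ge n^{1/2+\gamma}\quad\Longrightarrow\quad T(n,\tau)\ge n^{1+\gamma^2/20000}.$$

*Hence $T(n,\tau)=n^{1+o(1)}$ if and only if $\tau\le n^{1/2+o(1)}$.*

The exponent $1/2$ agrees with the range that [1] obtains on the sparsest problems, but it arises for a different reason. There it is a sufficient condition for particular methods to keep their sequential rates. Here it limits every algorithm that aims for the optimal sequential cost.

## 4 Discussion & Future Work

We have shown that extreme sparsity supports linear speedup up to delay $n^{1/2+o(1)}$ and, in the worst case, no further. No choice of schedule, momentum or storage changes this threshold.

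Several questions remain. Saving a factor $n^\eta$ in rounds costs a factor between $n^{\Omega(\eta^2)}$ and $n^{O(\eta)}$ in work, and we do not know the exact price. The hard instances have large polynomial condition numbers, so they do not restrict well-conditioned problems. Finally, Algorithm 1 solves an explicit quadratic program at every step, and it would be useful to have a cheaper method with the same tolerance for delay.

## A Appendix

**Notation.** We write $\|a\|_S^2=a^\top Sa$, and $\mathbf 1$ for the all-ones vector. Symbols introduced in a proof are local to it. Lemmas 1–5 are collected at the end.

### Proof of Theorem 1

Constants in this proof may depend on $k$. For a small constant $c>0$, set

$$\nu=k+1,\qquad \alpha=\frac{c}{\Lambda^2},\qquad \beta=\frac{\alpha}{4\sqrt{n\nu}},\qquad \omega_j=\frac{\alpha^2(1+\beta)^{j-1}}{16n}.$$

Let $J$ be the least index with $\omega_J\ge2\nu/\epsilon$, and let $\Lambda_0=2+\lceil\log_2J\rceil$. We choose $c$ so that $\alpha\Lambda_0^2$ is sufficiently small. Then $J=O(\sqrt n\Lambda^3)$. Step 1 forms a phase by itself, and later phases have at most $B$ steps, with only the last one shorter than $B$.

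A stock consists of $B$ independent batches of $(B/\alpha)^{O(1)}$ points. The points are uniform in the ellipsoid

$$\mathcal E_i=\{w:\|w-\hat m_i\|_{\hat\Sigma_i^{-1}}\le B^2/\alpha\},$$

and each is tested for membership in $\mathcal K_i$. A refresh takes an unused batch and returns its empirical mean and covariance under the weights $e^{\langle\theta_i,w\rangle}\mathbf 1[w\in\mathcal K_i]$. Call it *accurate* if

$$\|\hat m_i-m_i(\theta_i)\|_{\Sigma_i(\theta_i)^{-1}}\le\alpha^2,\qquad (1-\alpha)\Sigma_i(\theta_i)\preceq\hat\Sigma_i\preceq(1+\alpha)\Sigma_i(\theta_i).$$

The initial entries use uniform points from $[-2,2]^{e_i}\times[-1,3]$. Since $\mathcal K_i$ contains the upper half of this box, $\alpha^{-O(1)}$ points per component make all initial entries accurate with probability $0.99$.

**Invariants.** Optimality in line 2 gives, after step $j$,

$$-\theta\in\omega_j\,\partial h(v).\tag{A.1}$$

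We show by induction that, as long as all earlier refreshes were accurate,

$$\text{(a)}\ \ \sum_i\ell_i^2\le\alpha^2\ \text{ and }\ \sum_i\|c_i\|^2_{\hat\Sigma_i^{-1}}\le\frac{\alpha^2}4,\qquad \text{(b)}\ \ E_i:=\|v_i-m_i(\theta_i)\|_{\Sigma_i(\theta_i)^{-1}}=O(\alpha^2\Lambda_0).$$

*Proof of (b), given (a) up to the current step.* Call the steps between two refreshes of $i$ a *period*. The step lengths in a period sum to at most $2\alpha$. By Lemma 1(i), $\Sigma_i(\cdot)$ stays within a factor $1\pm O(\alpha)$ of $\hat\Sigma_i$ along the path of $\theta_i$.

A step changes $v_i-m_i(\theta_i)$ by

$$c_i+\hat\Sigma_i(\theta_i^+-\theta_i)-\big(m_i(\theta_i^+)-m_i(\theta_i)\big).$$

The last two terms cancel up to an error of norm $O(\alpha\ell_i)$. Suppose the period starts with error $E_i^0$ and the previous period had $p$ steps. After $p'$ steps,

$$E_i\le(1+O(\alpha))\big(1-\min\{1,p'/p\}\big)E_i^0+O(\alpha^2).$$

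In the first period, $E_i=O(\alpha^2)$ directly. Period lengths lie in $[1,J]$, so among any $\Lambda_0$ consecutive periods, one is at least half as long as its predecessor. Over $\Lambda_0$ periods, an error $E$ therefore becomes at most $\frac34E+O(\alpha^2\Lambda_0)$. This proves (b).

*Proof of (a), given (a) and (b) at earlier steps.* On its domain, $h$ takes values in $[-n,7n]$. In step 1, comparing $v^+$ with $v$ gives $\frac12\sum_i\ell_i^2\le8n\omega_1=\alpha^2/2$.

Consider a later step. Suppose $c_i\ne0$ and the last completed period of $i$ had length in $[2^a,2^{a+1})$. That period lies within the last $2^{a+2}$ steps, so the step lengths of $i$ over those steps sum to at least $\alpha$. By (a), the vector of these sums has Euclidean norm at most $2^{a+2}\alpha$. Hence there are at most $4^{a+2}$ such components.

By (b), each has $\|c_i\|_{\hat\Sigma_i^{-1}}=O(\alpha^2\Lambda_02^{-a})$. Summing over $a$ gives $\|c\|^2_{\hat\Sigma^{-1}}=O(\alpha^4\Lambda_0^3)\le\alpha^2/4$, where $\hat\Sigma$ is block diagonal and $c=(c_i)_i$.

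Put $u=\theta^+-\theta$. Monotonicity of $\partial h$ and (A.1) give

$$\langle u-\beta\theta,\ \hat\Sigma u+c\rangle\le0.$$

Thus, in the $\hat\Sigma$-norm, $u$ lies in the ball whose diameter joins $\beta\theta$ and $-\hat\Sigma^{-1}c$. By Lemma 1(ii),

$$\|u\|_{\hat\Sigma}\le\beta\|\theta\|_{\hat\Sigma}+\|c\|_{\hat\Sigma^{-1}}\le2\beta\sqrt{n\nu}+\alpha/2=\alpha.$$

This proves (a).

By (b) and Lemma 1(ii)–(iii),

$$v_i\in\mathcal K_i,\qquad \langle\theta_i,w-v_i\rangle\le2\nu\quad\text{for all }w\in\mathcal K_i.\tag{A.2}$$

**A stock lasts for a whole phase.** Let $(v,\theta)$ be the state at the start of a phase other than the first, and let $(v',\theta')$ be a later state in that phase. Let $d_i$ be the sum of $\ell_i+\|c_i\|_{\hat\Sigma_i^{-1}}$ over the steps between them. By (a), $\|d\|_2\le2B\alpha$. For every $i$,

$$\langle\theta_i'-\theta_i,v_i'-v_i\rangle\ge-O(d_i^2),\qquad \langle\theta_i,v_i'-v_i\rangle\le O(d_i).$$

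If $d_i\le1/4$, these follow from Cauchy–Schwarz and Lemma 1(i)–(ii), because the local norms change by a bounded factor. If $d_i>1/4$, they follow from (A.2) at both times.

The weight $\omega$ grows by a factor $1+\rho$ between the two states, where $0\le\rho\le2\beta B$. Monotonicity gives

$$\sum_i\langle\theta_i'-\theta_i,v_i'-v_i\rangle\le\rho\sum_i\langle\theta_i,v_i'-v_i\rangle\le O(\beta B\sqrt n\,\|d\|_2)=O(B^2).$$

The negative terms on the left total at most $O(B^2)$ in absolute value, so every term is $O(B^2)$. Each term is the sum of $\langle\theta_i,v_i-v_i'\rangle$ and $\langle\theta_i',v_i'-v_i\rangle$. Both are at least $-2\nu$, so both are $O(B^2)$.

Let $\|u\|_{\Sigma_i(\theta_i')^{-1}}\le1/2$. By (b), both points $w=v_i'\pm u$ lie in $\mathcal K_i$. The two values of $\langle\theta_i,v_i-w\rangle$ are at least $-2\nu$ and have average $O(B^2)$, so each is $O(B^2)$. Lemma 1(iv) then gives $\|w-m_i(\theta_i)\|_{\Sigma_i(\theta_i)^{-1}}=O(B^2)$. Repeating the argument with the two times exchanged, we obtain

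$$\Omega(B^{-4})\,\Sigma_i(\theta_i)\preceq\Sigma_i(\theta_i')\preceq O(B^4)\,\Sigma_i(\theta_i),\qquad \|m_i(\theta_i')-m_i(\theta_i)\|_{\Sigma_i(\theta_i)^{-1}}=O(B^2).$$

In the first phase, these bounds follow directly from (a).

The entry that defines $\mathcal E_i$ was computed within local distance $O(\alpha)$ of $\theta_i$. Choose coordinates in which the density at $\theta_i'$ is isotropic. Then $\mathcal E_i$ contains the centered ball of radius $\Omega(1/\alpha)$ and lies in the centered ball of radius $O(B^4/\alpha)$.

An isotropic log-concave density in fixed dimension is bounded by a constant and has exponential tails [24]. Restricting it to $\mathcal E_i$ therefore changes its first two moments by far less than $\alpha^2$. Its ratio to the uniform density on $\mathcal E_i$ is at most $(B/\alpha)^{O(1)}$.

An unused batch is independent of $\theta_i'$, given its ellipsoid. By Hoeffding's inequality, a batch of size $(B/\alpha)^{O(1)}$ gives an accurate refresh except with probability $1/(100nJ)$. A union bound covers all refreshes.

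**Accuracy and cost.** At a point of $[-1,1]^d$, every subgradient $g$ of $f_i$ satisfies $\|g\|_1\le2$, as one sees by moving along $\operatorname{sign}(g)$. Since $v_i\in\mathcal K_i$, the variables attaining $h(v)$ satisfy $y_i\ge f_i(x)-4\sigma$. Hence $h(v)\ge nf(x)$.

Let $x^*$ minimize $f$ on $[-1,1]^d$, and let $w_i=(x^*_{e_i},f_i(x^*))$. Then $h(w)\le nf(x^*)$. By (A.1) and (A.2),

$$n\big(f(x)-f(x^*)\big)\le h(v)-h(w)\le\frac{\langle\theta,w-v\rangle}{\omega_J}\le\frac{2n\nu}{\omega_J}\le n\epsilon.$$

Each step has $\sum_i\ell_i\le\alpha\sqrt n$, so there are at most $J\sqrt n$ refreshes and at most $n+J\sqrt n$ stocks. There are $O(1+J/B)$ rounds. These give the stated bounds, and we abort any run that exceeds them. ∎

### Proof of Theorem 2

**Parameters.** Put $b=\lceil17/\eta\rceil\ge35$, $r=12b^2$ and $\delta=2^{-5r}$. Let $q\to\infty$ through powers of $4$, and set

$$s=q^b,\qquad W=q^{b^2},\qquad R=W/q^{33b},\qquad \ell=\log_2W,\qquad F=\ln q.$$

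Asymptotic notation refers to $q\to\infty$ with $b$ fixed.

**The network.** The network has $W$ wires indexed by $\{0,1\}^\ell$, and $R$ *stages* of $\ell$ layers each. In layer $i$ of a stage, each pair of wires differing only in bit $i$ meets in a *switch*. A switch has two input nodes, two output nodes and all four arcs between them. Its state *selects* either the two straight arcs or the two crossed arcs.

The selected arcs form $W$ disjoint paths. The one starting on wire $0$ is the *hidden path*.

Replace every arc by $q^2$ parallel copies, called *locks*, indexed by *lanes* $1,\dots,q^2$. There are $U=2q^2\ell RW$ locks. A *position* is a pair $a=(i,j)\in[r]\times[s]$. We draw the following.

- The switch states are independent and uniform.
- Each pair (switch, lane) is independently *active* with probability $q^{-15/8}$. A lock is *live* if its arc is selected and its lane is active at its switch. Otherwise it is *dead*.
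- Each lock $u$ independently gets a *key* $z^u\in\{\pm1\}^{rs}$. Live keys follow the distribution $\mathcal D$ of Lemma 2, and dead keys are uniform.
- Each triple $(u,a,c)$ with $c\in[q]$ is independently *marked* with probability $q^{-7/8}$.
- Independently for each position $a$, the locks are partitioned uniformly into *groups* of size $q$. The members of a group get distinct *slots* $t(u,a)\in[q]$.

The groups and slots are given to the algorithm.

**The constraints.** For $t\in[q]$, let $\psi_t$ be the linear form on $\mathbb R^3$ with

$$\psi_t(1,y,y^2)=1-2(t-y)^2\quad\text{for all }y.$$

For $S\subseteq[q]$, define the cone

$$\mathcal C(S)=\{w:\ \psi_t(w)+\psi_{t'}(w)\le0\text{ for all }t\ne t',\quad \psi_t(w)\le0\text{ for all }t\in S\}.$$

It contains $(1,y,y^2)$ for every $y\in[q]\setminus S$. Let $H$ be the orthonormal $s\times s$ Hadamard matrix. We impose three families of constraints.

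**(C1)** The variables $p_u\ge0$ form a unit flow from the input of wire $0$ to the last level of the network. In particular, $\sum_up_u=R\ell$.

**(C2)** Each lock $u$ has vectors $X_i^u,Y_i^u\in\mathbb R^s$ for $i\in[r]$, whose entries we index by positions. It also has scalars $M^u_{a,\beta}$ for $\beta=\pm1$. They satisfy

$$X^u_1=p_u\mathbf 1,\qquad X^u_{i+1}=HY^u_i,\qquad \tfrac1s\mathbf 1^\top Y^u_r\ge\delta p_u,\qquad |X^u_a+\beta Y^u_a|\le M^u_{a,\beta}\le2Fp_u.$$

**(C3)** For each position $a$, each group $G$ of that position, each sign $\beta$ and each $c\in[q]$,

$$\sum_{u\in G}M^u_{a,\beta}\,\big(1,\,t(u,a),\,t(u,a)^2\big)\in\mathcal C(S),$$

where $S=\{t(u,a):u\in G,\ (u,a,c)\text{ is marked},\ z^u_a=-\beta\}$.

Only the sets $S$ depend on hidden information.

**A good event.** For a key $z$, let $Z_i$ be the diagonal matrix of its $i$-th block. Define its forward and backward vectors by

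$$\alpha_1=\mathbf 1,\quad\alpha_{i+1}=HZ_i\alpha_i,\qquad\gamma_r=\mathbf 1,\quad\gamma_{i-1}=HZ_i\gamma_i,$$

with all indices in $[r]$. Let $A_a$ be the $U\times U$ matrix indicating that two distinct locks share a group at position $a$, and let $A=\frac1{rs}\sum_aA_a$. With probability $1-o(1)$, all of the following hold.

- **(G1)** For every $(u,a)$, some triple $(u,a,c)$ is marked.
- **(G2)** Every selected arc has a live lock with $\mathrm{forr}(z^u)\ge\delta$.
- **(G3)** Every lock has $\max_i\|\alpha_i\|_\infty\le F$. Every dead lock also has $\max_i\|\gamma_i\|_\infty\le F$ and $|\mathrm{forr}(z^u)|\le\delta/2$.
- **(G4)** Every dead lock shares a group with a live lock in at most $rs/\sqrt q$ positions.
- **(G5)** The matrix $A'=A-\frac{q-1}U\mathbf 1\mathbf 1^\top$ has norm at most $q^2/\sqrt s$.

Each is a union of polynomially many events in $q$, and each of these fails with probability $q^{-\omega(1)}$. For (G1) and (G2), the failure probabilities are at most $e^{-q^{1/8}}$ and $e^{-\delta q^{1/8}}$.

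For (G3), the first $r-1$ blocks of every key are uniform by Lemma 2. All forward and backward vectors have norm $\sqrt s$. Given the preceding vector, each entry is thus a Rademacher sum of variance one, and Hoeffding's inequality applies. Similarly, $\mathrm{forr}(z)$ for a dead key is conditionally a Rademacher sum of variance $1/s$.

For (G4), a Chernoff bound shows that at most $q^{-15/8}U$ locks are live. Given the live set, the positions are independent, and each groups a given dead lock with a live one with probability at most $q^{-7/8}$. Hoeffding's inequality applies again.

For (G5), $\mathbb EA$ differs from $\frac{q-1}U\mathbf 1\mathbf 1^\top$ by at most $q/U$ in norm. Lemma 5 bounds $\Pr[\|A-\mathbb EA\|>q^2/(2\sqrt s)]$ by $2Ue^{-rq^2/128}$.

We assume this event in the next three steps.

**The system is feasible.** On each arc of the hidden path, choose a lock as in (G2). For these locks set

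$$p_u=1,\qquad X_i^u=\alpha_i,\qquad Y_i^u=Z_i\alpha_i,\qquad M^u_{a,\beta}=|X^u_a+\beta Y^u_a|.$$

Set all other variables to zero. Then (C1) holds, and (C2) follows from (G2) and (G3). We have $M^u_{a,\beta}=0$ whenever $z^u_a=-\beta$. So each sum in (C3) uses only slots outside $S$, and (C3) holds.

**Every solution follows the hidden path.** Take any solution and a dead lock $u$. Omitting the superscript $u$, telescoping gives

$$\tfrac1s\mathbf 1^\top Y_r=p_u\,\mathrm{forr}(z)+\tfrac1s\sum_{i=1}^r\langle\gamma_i,\,Y_i-Z_iX_i\rangle.$$

Since $|Y_a-z_aX_a|\le M_{a,-z_a}$, (C2) and (G3) imply

$$\frac\delta2\,p_u\le\frac Fs\sum_aM_{a,-z_a}.\tag{A.3}$$

The positions counted in (G4) contribute at most $2F^2rq^{-1/2}p_u\le\delta p_u/4$ to the right side.

Consider any other position $a$. Let $G$ be the group of $u$, and put $\beta=-z_a$. By (G1), one of the constraints (C3) makes $\psi_{t(u,a)}$ nonpositive on the group's sum. Therefore

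$$M^u_{a,\beta}\le2q^2\sum_{u'\in G\setminus\{u\}}M^{u'}_{a,\beta}\le4q^2F\sum_{u'\in G\setminus\{u\}}p_{u'},$$

and all these locks $u'$ are dead. Let $\bar p$ equal $p$ on dead locks and zero on live ones. Substituting in (A.3), we get the entrywise inequality

$$\bar p\le\frac{16F^2r}{\delta}\,q^2A\bar p\le q^3A\bar p.\tag{A.4}$$

The matrix $A$ is nonnegative and symmetric, with row sums $q-1$. So $A^j=\frac{(q-1)^j}U\mathbf 1\mathbf 1^\top+A'^j$. By (G5), $q^3\|A'\|\le q^{-b/4}$. Iterating (A.4) $8b$ times and using $U\le q^{2b^2}$ gives

$$\|\bar p\|_\infty\le\Big(\frac{q^{32b}}U+q^{-2b^2}\Big)\|\bar p\|_1\le\frac{2q^{32b}R\ell}{U}=\frac{q^{32b}}{q^2W}.$$

At each of its $R\ell$ layers, flow can leave the hidden path only through one unselected arc, whose $q^2$ locks are dead. The total loss is at most $R\ell q^{32b}/W=\ell/q^b=o(1)$. Hence the endpoint of the hidden path receives flow $1-o(1)$.

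**The objective.** We compute each linear expression in (C1)–(C3) with gates $y=\lambda'y'+\lambda''y''$, using the fast Hadamard transform for $H$. Each gate is a constraint on three variables. We then replace each variable by a path of copies joined by equality constraints, with one copy per use.

The result is a system of constraints $x_{e_i}\in\mathcal C_i$, where $\mathcal C_i$ is closed and convex and $|e_i|\le3$. Every variable appears in between one and three constraints. The number of constraints is

$$n=\Theta(Us\log s)=q^{2+o(1)}RWs,\qquad\text{so}\qquad W\le n\le W^2.$$

Consecutive values of $q$ change this number by a bounded factor. We can therefore reach every large $n$ by adding constraints $y=0$ on new variables. Define

$$f_i(x)=\tfrac12\operatorname{dist}(x_{e_i},\mathcal C_i)^2+\tfrac\mu2\|x_{e_i}\|^2,\qquad\mu=n^{1-C}.$$

Every $\mathcal C_i$ contains the origin, except the one that fixes the source flow at $1$. Thus $f\in\mathcal F_n$.

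The feasible point above has all entries at most $n$ in absolute value, including gate values. So $f(x^*)\le\frac32n^{3-C}$. A point that solves the problem is therefore within distance $\xi=2n^{2-C/2}$ of every $\mathcal C_i$.

At such a point, copies of a variable differ by at most $2n\xi$. An error at one gate affects each output of its circuit with coefficient at most $q^2$. Hence (C1)–(C3) hold up to an additive error $n^{O(1)}\xi$.

The derivation of (A.4) combines polynomially many of these inequalities with polynomially bounded coefficients. Iterating (A.4) multiplies the error by at most $8bq^{32b}\le n$. The bound on the flow at the endpoint thus changes by $n^{O(1)}\xi$, where the exponent is absolute. We fix $C$ so that this is $o(1)$.

It follows that, at any point solving the problem, the endpoint of the hidden path is the final node with the largest inflow.

**Reduction to switch queries.** Let $\mathcal A$ be an algorithm as in the theorem. Since $17/\eta\le b\le17.5/\eta$ and $n\le W^2$, its work $N$ and its number of rounds $K$ satisfy

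$$N\le nq^{1/8},\qquad K\le W^{1-2\eta}\le R/q^b.$$

Only queries to the cone components carry hidden information. The value and gradient of such a component are determined by one projection onto its cone. So is a proximal point, which is a convex combination of a rescaled query point and its projection.

By Lemma 3, each query therefore singles out at most one triple $(u,a,c)$. To answer it, we need to know whether the triple is marked and, only if it is, the sign $z^u_a$. In that case we say the sign is *exposed*.

We build an algorithm $\mathcal B$ that queries only switch states. It runs $\mathcal A$, and it draws the groups, marks and active lanes itself. Put $Q=s/\sqrt q$. Algorithm $\mathcal B$ handles keys as follows.

- The first $Q$ exposed signs of each lock are fresh uniform bits.
- When another sign is needed, the lock is *opened*. Then $\mathcal B$ checks whether its lane is active, and queries its switch if so.
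- Now $\mathcal B$ knows whether the lock is live. It draws the remaining signs from the appropriate distribution, conditioned on those already exposed. This is possible because $\mathcal D$ has full support.

At the end, $\mathcal B$ outputs the final node with the largest inflow in the output of $\mathcal A$. The locks opened in a round are determined before any of that round's answers are needed. So $\mathcal B$ also has $K$ rounds.

Each mark and each activity coin can be drawn when it is first inspected. The expected number of exposed signs is thus at most $q^{-7/8}N$. Each opened lock accounts for more than $Q$ of them. The expected number of switch queries is at most

$$q^{-15/8}\cdot\frac{q^{-7/8}N}{Q}\le q^{-1/8+o(1)}RW.$$

By Lemma 4, $\mathcal B$ finds the endpoint with probability $o(1)$.

It remains to compare the simulation with the real run. Fix the switch states, groups, marks and active lanes. The two runs differ only in how live keys are generated. Change the method for one live lock at a time.

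Until that lock is opened, the rest of the run is a randomized decision tree of depth at most $Q$ on its key. After it is opened, both methods use the same conditional distribution. By Lemma 2, the total variation distance between the real and simulated runs is at most

$$U\cdot O\Big(\big(q^{-1/2+b/r}\log s\big)^{r/2}\Big)\le q^{2b^2-3b^2+b/2+o(1)}=o(1).$$

Hence $\mathcal A$ solves the random problem with probability $o(1)$. By averaging, some fixed problem in $\mathcal F_n$ has success probability less than $1/10$. ∎

### Proof of Corollary 1

For the first lower bound, take $f_i(x)=\frac12(x_i-a_i)^2$ with independent uniform signs $a_i$. A solution reveals every sign. An algorithm with at most $n-2$ queries succeeds with probability at most $1/4$.

For the upper bound, every problem in $\mathcal F_n$ has $\|x^*\|\le n^C$. Its components are bounded by $n^{O(1)}$ on $[-2n^C,2n^C]^d$. After rescaling, apply Theorem 1 with $B=1$ and $\epsilon=n^{-O(1)}$, and use $T\le N+K\tau$.

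Finally, suppose $\tau\ge n^{1/2+\gamma}$ and $T\le n^{1+\gamma^2/20000}$. Then $\lceil T/\tau\rceil\le n^{1/2-\gamma/2}$ for large $n$, and Theorem 2 applies with $\eta=\gamma/2$. ∎

### Other Lemmata

**Lemma 1** ([21–23]). *Let $\mathcal K$ be a convex body of dimension at most $\nu$. Let $m(\theta)$ and $\Sigma(\theta)$ be the mean and covariance of the density proportional to $e^{\langle\theta,w\rangle}$ on $\mathcal K$.*

*(i) If $\rho=\|\theta'-\theta\|_{\Sigma(\theta)}<1$, then $(1-\rho)^2\Sigma(\theta)\preceq\Sigma(\theta')\preceq(1-\rho)^{-2}\Sigma(\theta)$.*

*(ii) We have $\|\theta\|^2_{\Sigma(\theta)}\le\nu$, and $\langle\theta,w-m(\theta)\rangle\le\nu$ for all $w\in\mathcal K$.*

*(iii) If $\|w-m(\theta)\|_{\Sigma(\theta)^{-1}}<1$, then $w\in\mathcal K$.*

*(iv) If $w\in\mathcal K$, then $\|w-m(\theta)\|_{\Sigma(\theta)^{-1}}\le2\nu+2+\langle\theta,m(\theta)-w\rangle$.*

*Proof.* The conjugate $\phi$ of $\theta\mapsto\ln\int_{\mathcal K}e^{\langle\theta,w\rangle}dw$ is a $\nu$-self-concordant barrier [21, 22]. At $m=m(\theta)$, its gradient is $\theta$ and its Hessian is $\Sigma(\theta)^{-1}$. Parts (i)–(iii) are standard properties of such barriers and their conjugates.

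For (iv), let $\rho$ be the norm in question, and let $y=(m+w)/2$. The standard gradient inequalities [23, Chapter 4] give

$$\frac\rho2-1\le\frac{(\rho/2)^2}{1+\rho/2}\le\langle\nabla\phi(y)-\theta,\,y-m\rangle\le\nu+\frac12\langle\theta,m-w\rangle.$$

The last step uses $y-m=w-y$ and $\langle\nabla\phi(y),w-y\rangle\le\nu$. ∎

For $z=(z_1,\dots,z_r)\in(\{\pm1\}^s)^r$ and $Z_i=\operatorname{diag}(z_i)$, define

$$\mathrm{forr}(z)=\tfrac1s\mathbf 1^\top Z_rHZ_{r-1}\cdots HZ_1\mathbf 1.$$

The distribution $\mathcal D$ is defined as follows. Draw independent standard Gaussian vectors $g_1,\dots,g_{r-1}\in\mathbb R^s$. Let $\varphi$ be the standard normal distribution function minus $1/2$. Given these vectors, the signs $z_i(j)$ are independent, with means $\varphi((Hg_{i-1})_j)\,\varphi((g_i)_j)$. The first factor is omitted for $i=1$, and the second for $i=r$.

**Lemma 2** (Bansal and Sinha [19, Section 3]). *Fix $r\ge2$, and let $\delta=2^{-5r}$. Then $\Pr_{\mathcal D}[\mathrm{forr}(z)\ge\delta]\ge\delta$. If $Q\log s\le s^{1-1/r}$, every randomized decision tree of depth $Q$ distinguishes $\mathcal D$ from the uniform distribution with advantage*

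$$O_r\Big(\big(Q\log s/s^{1-1/r}\big)^{r/2}\Big).$$

*Moreover, $\mathcal D$ has full support, and $(z_1,\dots,z_{r-1})$ is uniform under $\mathcal D$.*

The first two claims follow from Theorems 3.1 and 3.2 and Corollary 3.5 of [19]. Full support holds because all the means lie in $[-1/2,1/2]$. For $i<r$, the vector $g_i$ has independent symmetric entries and is independent of the earlier vectors and blocks. Since $\varphi$ is odd, $z_i$ is conditionally uniform.

**Lemma 3.** *For each $w\in\mathbb R^3$ there is a slot $t\in[q]$, depending only on $w$, such that the projection of $w$ onto $\mathcal C(S)$ depends on $S$ only through whether $t\in S$.*

*Proof.* Let $w'$ be the projection of $w$ onto $\mathcal C(\emptyset)$. At most one $t$ has $\psi_t(w')>0$. If there is none, or if that $t$ is not in $S$, then $w'\in\mathcal C(S)$ and $w'$ is the projection.

Otherwise, let $w''$ be the projection of $w$ onto $\mathcal C(\{t\})$. If $\psi_t(w'')<0$, then $w''$ would minimize the distance to $w$ locally, and hence globally, on $\mathcal C(\emptyset)$. This contradicts $w''\ne w'$, so $\psi_t(w'')=0$. The pair constraints now give $\psi_{t'}(w'')\le0$ for all $t'$. Thus $w''\in\mathcal C(S)\subseteq\mathcal C(\{t\})$, and $w''$ is the projection. ∎

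**Lemma 4.** *Consider the network with $W$ wires, $R$ stages and uniform switch states. Suppose an algorithm queries switches in $K$ rounds, with $\bar Q$ queries in expectation. It outputs the endpoint of the hidden path with probability at most*

$$\frac{K+1+256\,\bar Q/W}{R}+\frac RW.$$

*Proof.* By averaging, we may assume the algorithm is deterministic. Append further random stages that are never queried. Let $\pi_e$ be the permutation computed by stage $e$. Within a stage, each input–output pair is joined by a unique route, and each switch lies on the routes of $2W$ pairs.

*Free pairs.* Fix $t$ and a stage $e$, and let $m$ be the number of its switches queried in the first $t$ rounds. Call a pair *clear* if its route avoids these switches. Call an input or output *blocked* if more than $W/8$ of its pairs are not clear. At most $16m$ inputs and $16m$ outputs are blocked.

If $m>W/128$, let $G_t^e$ be empty. Otherwise, let $G_t^e$ consist of the clear pairs with neither end blocked. Then:

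- $G_t^e$ shrinks as $t$ grows.
- Each nonempty row or column of $G_t^e$ has at least $3W/4$ elements.
- At most $128m$ of the pairs $(v,\pi_e(v))$ lie outside $G_t^e$.

Say that one of the $W$ selected paths is *$t$-free* at stage $e$ if its input–output pair there lies in $G_t^e$. Put $e_0=0$. For $0\le t\le K$, let $e_{t+1}$ be the first stage after $e_t$ at which the hidden path is $t$-free. In particular, $e_1=1$.

For $1\le t\le K$, the *$t$-run* of a path is the maximal sequence of stages $e_t+1,e_t+2,\dots$ at which it is not $t$-free. The $t$-run of the hidden path has length $e_{t+1}-e_t-1$. Let $Z_t$ be the total length of the $t$-runs of all paths that are $(t-1)$-free at stage $e_t$.

*The hidden path has a typical run.* We claim that

$$\mathbb E[e_{t+1}-e_t-1]\le\frac2W\,\mathbb EZ_t.\tag{A.5}$$

Fix $e$. Condition on the answers from the first $t-1$ rounds and on all switches outside stage $e$. This determines the queries of the first $t$ rounds, the event $\{e_{t-1}<e\le e_t\}$, and the input $v$ of the hidden path at stage $e$. For each output $w$, it also determines the number $\lambda(w)$ of consecutive later stages at which the path leaving $w$ is not $t$-free.

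The switches of stage $e$ not queried in the first $t-1$ rounds remain independent and uniform. So each pair in $G=G^e_{t-1}$ is realized by $\pi_e$ with probability $1/W$. On the event $\{e_{t-1}<e\le e_t\}$, the conditional expectation of $\mathbf 1[e_t=e]\,(e_{t+1}-e_t-1)$ equals

$$\frac1W\sum_{w:(v,w)\in G}\lambda(w).$$

For each $w$ in this sum, the events $(v,\pi_e(v))\in G$ and $(\pi_e^{-1}(w),w)\in G$ each have probability at least $3/4$. Both occur with probability at least $1/2$. In that case $e_t=e$, and $\lambda(w)$ is counted in $Z_t$. Summing over $w$ and $e$ proves (A.5).

*No stage of a path is counted twice.* Suppose stage $e$ of some path is counted in both $Z_t$ and $Z_{t'}$, where $t<t'$. Then $e_t<e_{t'}<e$. The path is $(t'-1)$-free at $e_{t'}$, and hence $t$-free there. This ends its $t$-run before $e$, a contradiction.

A path is not $K$-free at any of its counted stages. So $\sum_tZ_t$ is at most $128$ times the number of queries. With (A.5), this gives

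$$\mathbb E\,e_{K+1}\le K+1+256\,\bar Q/W.$$

Markov's inequality bounds $\Pr[e_{K+1}>R]$ by the first term in the lemma.

Finally, fix $e\le R$, and condition on all answers and all switches outside stage $e$. The output is then correct for exactly one value of $\pi_e(v)$. If $e_{K+1}=e$, the pair $(v,\pi_e(v))$ lies in $G_K^e$, and each such pair has probability $1/W$. So the output is correct and $e_{K+1}=e$ with probability at most $1/W$. Summing over $e\le R$ gives the second term. ∎

**Lemma 5** (matrix Hoeffding inequality [25]). *Let $X_1,\dots,X_M$ be independent symmetric $U\times U$ random matrices with mean zero and $\|X_j\|\le\sigma$. Then, for all $t>0$,*

$$\Pr\Big[\Big\|\frac1M\sum_jX_j\Big\|\ge t\Big]\le2U\exp\Big(-\frac{Mt^2}{8\sigma^2}\Big).$$
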